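# CappedVote: The Joint Price of Differential Privacy, Communication Efficiency, and Byzantine Resilience on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed learning system should protect each training example, use few bits, and withstand Byzantine workers. We show that these three requirements together can cost polynomially more than any two of them, and we determine the cost. Suppose that each of $N$ workers holds $b$ examples, sends $k$ bits, and guarantees $(\epsilon,\delta)$-differential privacy (DP) to each example. A fraction $\alpha$ of the workers is Byzantine, and the $d$-dimensional gradients have effective sparsity $s$. Up to logarithmic factors, the minimax $\ell_1$ error of gradient aggregation over all interactive protocols is

$$\min\Big\{1,\ \alpha(1+\Gamma)+\sqrt{\tfrac dN}\Big(\tfrac1{\sqrt k}+\Gamma\Big)\Big\},\qquad \Gamma=\sqrt{\tfrac ds}\Big(\frac1{b\epsilon}+\frac1{\sqrt{kb\epsilon}}\Big).$$

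The term in which the privacy and communication budgets multiply is new. It yields learning problems on which any two of the requirements allow vanishing error, while all three force constant error. The upper bound comes from a new private compressor and a vote with capped scores. The resulting algorithm, *CappedVote*, attains the optimal error floor for smooth nonconvex optimization up to logarithmic factors.

## 1 Introduction

In the parameter server paradigm, workers evaluate gradients on their own data and a server combines their reports. The data may be sensitive, the uplink is slow, and some workers may be faulty or malicious. Sign-based methods are attractive because one mechanism addresses several of these problems (Bernstein et al., 2019; Xiang & Su, 2023). In particular, *TernaryVote* (Jin et al., 2024) combines a ternary compressor with a majority vote to address all three, and its privacy improves with the number of examples that a worker averages.

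That work leaves open what the three requirements must cost together. It gives no lower bound, and its attackers are assumed to pass their inputs through the prescribed compressor. The lower bounds that we know of treat the requirements two at a time. For privacy and communication, with one example per worker, the known answer is encouraging: only the stricter of the two constraints matters (Chen et al., 2020). One might therefore expect the three requirements to cost no more than the worst pair.

This expectation fails when workers hold many examples with sparse gradients, as happens with categorical features and embedding tables. Without privacy, a worker can name one active coordinate in about $\log d$ bits. Without a bit limit, it can send a noisy average in which each example is well hidden. Under both constraints, it may not name a coordinate that few of its examples use, and it cannot afford the noisy average. Its messages then reveal so little that a small coalition can cancel the contribution of all the honest workers.

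**Our contributions.**

- We determine the minimax error of private, compressed, Byzantine resilient aggregation up to logarithmic factors, for every sparsity level (Theorems 3 and 4). The result extends to every permutation- and sign-invariant clipping norm (Corollary 2).
- We show that privacy and communication constraints compound even without attackers (Theorem 2). The mean squared error can be polynomially larger than under either constraint alone.
- We give problems on which every pair of requirements admits error $\tilde O(d^{-1/5})$, while all three force error $\Omega(1)$ (Corollary 1). The hard instance is logistic regression with one-hot features.
- We prove that *CappedVote* reaches the optimal error floor $\tilde\Theta(\min\{1,\alpha(1+\Gamma)\})$ in smooth nonconvex optimization (Theorem 5). The attackers are unrestricted, the data are arbitrarily heterogeneous, and both budgets cover the whole training run.

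## 2 Related Work

**Differential Privacy Mechanism:** Chen et al. (2020) find the joint cost of local privacy and communication when each worker has one example. With many examples per worker, Acharya et al. (2021a) study communication alone, and Cai et al. (2024) study example-level privacy alone. Ghazi et al. (2024) treat sparse gradients under central DP. Our attack-free lower bound uses the Fisher information method of Barnes et al. (2020) and Cai et al. (2024). The new step is Lemma 2, which uses both constraints in a single inequality. Our compressor draws on magnitude-proportional sampling (Wangni et al., 2018), thresholding for private histograms (Korolova et al., 2009), and random sign sketches (Alon et al., 1999).

**Robustness:** Cheu et al. (2021) show that attackers cause error $\tilde\Omega(\alpha\sqrt d/\epsilon)$ in noninteractive locally private frequency estimation. This corresponds to $b=s=1$ below. We follow their idea of making an attacked run resemble an honest run on other data. Acharya et al. (2021b) study manipulation under either privacy or communication constraints. Allouah et al. (2023), Islamov et al. (2026) and Ng et al. (2026) analyze privacy together with robustness, and Xiang et al. (2026) do so with a trusted server. To our knowledge, no earlier lower bound contains the term $\sqrt{d/(skb\epsilon)}$, with or without attackers. Our aggregator truncates one-dimensional projections, an idea familiar from robust mean estimation (Lugosi & Mendelson, 2021).

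## 3 Problem Setup and Preliminaries

### 3.1 Problem Setup

There are $N=M+K$ workers, of which $M$ are honest and $K$ are attackers. Put $\alpha=K/N$. Each honest worker holds $b$ examples, and no relation between the datasets is assumed. For an integer $1\le s\le d$, let

$$\mathcal G_s=\{x\in\mathbb R^d:\ \|x\|_1\le1,\ \|x\|_\infty\le1/s\}.$$

This is the convex hull of the vectors with $s$ nonzero entries, each equal to $\pm1/s$. The case $s=1$ is $\ell_1$ clipping. After rescaling, $s=d$ is the coordinatewise bound of Jin et al. (2024). We study two tasks.

*Aggregation.* Each example is a vector in $\mathcal G_s$, and $\bar x$ is the mean of all honest examples. The server outputs $\hat x$, with error $\mathbb E\|\hat x-\bar x\|_1$.

*Optimization.* The objective $F(w)$ is the mean of a loss $l(w;\cdot)$ over all honest examples. The server outputs $\hat w$, with error $\mathbb E\|\nabla F(\hat w)\|_1$, the usual criterion for sign-based methods. For this task we assume the following.

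**Assumption 1** (Gradient bound). Every per-example gradient lies in $\mathcal G_s$.

**Assumption 2** (Smoothness and initial gap). $F(0)-\inf F\le\Delta$, and for all $w,v$,

$$F(w+v)\le F(w)+\langle\nabla F(w),v\rangle+\tfrac L2\|v\|_\infty^2 .$$

Our lower bounds for optimization use the logistic loss

$$l(w;x)=\tfrac12\sum_{a=1}^d|x_a|\ln\big(1+e^{-2\,\mathrm{sign}(x_a)w_a}\big),\qquad x\in\mathcal G_s. \tag{1}$$

Its partial derivatives are $\frac12(|x_a|\tanh w_a-x_a)$, so it satisfies both assumptions with $L=\Delta=1/2$.

### 3.2 Communication Model

A *$k$-bit protocol* proceeds in steps. In each step the server may toss public coins, and then selects a worker, which sends one bit. The selection may depend on all earlier bits and public coins. The bit may also depend on the worker's data and private coins. No worker is selected more than $k$ times, and the downlink is free. The *view* $\Pi$ consists of all public coins and all bits, and the output is a function of $\Pi$.

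### 3.3 Privacy Measure

**Definition 1.** A protocol is $(\epsilon,\delta)$-DP if the following holds for every honest worker and every fixed behavior of the others. If $\Pi$ and $\Pi'$ are the views before and after one of that worker's examples is replaced, then $P(\Pi\in E)\le e^\epsilon P(\Pi'\in E)+\delta$ for every event $E$.

Throughout, we write

$$m=b\epsilon,\qquad\lambda=\ln(1/\delta).$$

The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\lambda$. We use the standard composition and group privacy properties (Dwork & Roth, 2014). Since $\mu$-Gaussian DP (Dong et al., 2022) implies $(\mu\sqrt{2\lambda}+\mu^2/2,\delta)$-DP, our lower bounds also apply to that measure.

### 3.4 Threat Model

The set of attackers is fixed before the protocol starts and is unknown to the server. For accuracy guarantees, the attackers may collude, know the honest data and everything generated so far, and send arbitrary messages. They cannot predict future coins.

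### 3.5 The Rate

Define

$$\Gamma=\sqrt{\frac ds}\Big(\frac1m+\frac1{\sqrt{km}}\Big),\qquad \mathcal R_s=\min\Big\{1,\ \alpha(1+\Gamma)+\sqrt{\frac dN}\Big(\frac1{\sqrt k}+\Gamma\Big)\Big\}. \tag{2}$$

Except in Theorem 1, we work in the following range, where $C_0$ is a sufficiently large absolute constant.

**Assumption 3** (Parameter range). We have $\alpha\le1/4$, $\epsilon\le1$, $N\ge C_0$, and

$$0<\delta\le\Big(\frac{\epsilon}{Nbd}\Big)^8,\qquad C_0\lambda^2\le k\le\frac d{C_0},\qquad N\max\{1,m\}\ge C_0\frac ds .$$

The case of interest is an inverse polynomial $\delta$, for which $\lambda$ is logarithmic. The last condition only excludes cases in which $\mathcal R_s=\Omega(1)$.

## 4 The Proposed Mechanisms

A worker compresses the mean $x\in\mathcal G_s$ of its $b$ vectors. A large coordinate of $x$ is supported by many examples, so it can be named privately. The compressor samples such coordinates and sends a one-bit sketch of what remains. Below, $\mathrm{clip}_H$ is the projection onto $[-H,H]$, and $e_a$ is the $a$-th basis vector.

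> **Algorithm 1: Sample-and-sketch compressor**
>
> **Input:** $x\in\mathcal G_s$ and budgets $(\epsilon,k)$. Set
> $$J=\Big\lfloor\frac{k}{\lceil\log_2(4d+2)\rceil}\Big\rfloor,\quad h=\frac{200\lambda}{s}\Big(\frac1m+\frac J{m^2}\Big),\quad Z=4+\frac{30\lambda\sqrt J}{m},\quad B=4\lambda\sqrt h,$$
> $$\phi(z)=\begin{cases}h\,e^{z/h-\lambda},&z\le\lambda h,\\ z-(\lambda-1)h,&z\ge\lambda h,\end{cases}\qquad r_a=x_a-\phi(x_a)+\phi(-x_a).$$
> **For** $j=1,\dots,J$, independently:
> 1. Let $U_j=\pm e_a$ with probability $\phi(\pm x_a)/Z$ for each $a$, and let $U_j=0$ otherwise.
> 2. Given a fresh public uniform vector $\xi_j\in\{\pm1\}^d$, draw $V_j\in\{\pm1\}$ with mean $\mathrm{clip}_{B/2}(\langle\xi_j,r\rangle)/B$.
> 3. Send $(U_j,V_j)$.
>
> **Decoding:** $\tilde x=\frac1J\sum_j(ZU_j+BV_j\xi_j)$.

Set

$$\sigma=4\sqrt{(Z^2+B^2d)/J},\qquad H=2+2\sqrt\lambda\,\sigma .$$

Given decoded reports $\tilde x_1,\dots,\tilde x_n$, the server treats each $y\in\{\pm1\}^d$ as a candidate with the *capped score*

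$$S(y)=\frac1n\sum_{i=1}^n\mathrm{clip}_H\big(\langle\tilde x_i,y\rangle\big). \tag{3}$$

Without the cap, the winning candidate is the coordinatewise sign of the sum, as in majority vote. The cap limits how much one worker can promote or oppose any candidate.

For aggregation, all $N$ workers report once, and the server outputs

$$\hat x\in\arg\min_{z\in\mathcal G_s}\ \max_{y\in\{\pm1\}^d}|S(y)-\langle z,y\rangle|. \tag{4}$$

For optimization, the server steps against the winning candidate.

> **Algorithm 2: CappedVote**
>
> **Initialization:** $w^{(0)}=0$, a number of rounds $T\le N$, $n=\lfloor N/T\rfloor$, and $\eta=\sqrt{2\Delta/(LT)}$. Algorithm 1, $\sigma$ and $H$ use the budgets $(\epsilon/\lambda,k/\lambda)$.
>
> **For** $t=0,\dots,T-1$:
> 1. Draw $n$ workers uniformly with replacement. If some worker has now been drawn more than $\lambda$ times in total, stop and output $0$.
> 2. For each draw, the worker applies Algorithm 1 to its mean gradient at $w^{(t)}$.
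> 3. Let $y^{(t)}$ maximize (3), and set $w^{(t+1)}=w^{(t)}-\eta y^{(t)}$.
>
> **Output:** a uniformly random one of $w^{(0)},\dots,w^{(T-1)}$.

### 4.1 Privacy of the Compressor

**Theorem 1.** Suppose that $\epsilon\le1$, $\delta\le(\epsilon/d)^4$ and $20\le\lambda\le k\le d$. Then Algorithm 1 sends at most $k$ bits and has the following properties.

1. The tuple $(\xi_j,U_j,V_j)_{j\le J}$ is $(\epsilon,\delta/\lambda)$-DP.
2. $\|\mathbb E\tilde x-x\|_1\le\delta$, and $\mathbb E\,e^{t\langle\tilde x-\mathbb E\tilde x,y\rangle}\le e^{t^2\sigma^2/2}$ for all $y\in\{\pm1\}^d$ and $t\in\mathbb R$.
3. $\sigma=O\big(\lambda^2(k^{-1/2}+\Gamma)\big)$.

**Remark 1.** As in *TernaryVote*, privacy comes from the randomness of the compressor itself. Under Assumption 3, the hypotheses of Theorem 1 hold for both $(\epsilon,k)$ and $(\epsilon/\lambda,k/\lambda)$.

### 4.2 Results in the Absence of Attackers

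**Theorem 2 (Privacy and communication compound).** Let $K=0$. Every $(\epsilon,\delta)$-DP $k$-bit protocol has worst-case error $\Omega(\mathcal R_s)$, both for aggregation and for optimization of (1). Conversely, the plain average of the reports of Algorithm 1 satisfies

$$\mathbb E\|\hat x-\bar x\|_2^2=\tilde O\Big(\frac1N\Big[\frac1k+\frac d{s\,b^2\epsilon^2}+\frac d{s\,k\,b\epsilon}\Big]\Big). \tag{5}$$

**Remark 2.** Since $\|\cdot\|_1^2\le d\|\cdot\|_2^2$, the bounds match in both norms whenever $\mathcal R_s<1$. The first two terms of (5) are the separate costs of communication and privacy. The third dominates both when $k\ll b\epsilon\ll d/s$. For $s=1$, $b\epsilon=\sqrt d$ and polylogarithmic $k$, it is larger by a factor $\tilde\Theta(\sqrt d)$.

## 5 Byzantine Resilience

Without attackers, the loss in Theorem 2 can be repaired by recruiting more workers. With attackers, it becomes an error floor.

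**Theorem 3 (Lower bound).** For aggregation, and for optimization of (1), every $(\epsilon,\delta)$-DP $k$-bit protocol has worst-case error

$$\Omega\Big(\min\Big\{1,\ \alpha+\frac{\alpha\Gamma}{\sqrt{\ln N}}+\sqrt{\frac dN}\Big(\frac1{\sqrt k}+\Gamma\Big)\Big\}\Big).$$

**Theorem 4 (Optimal aggregation).** Algorithm 1 with the estimate (4) is a one-round, $(\epsilon,\delta)$-DP, $k$-bit protocol with error $O(\lambda^{5/2}\mathcal R_s)$. Hence the minimax error of aggregation is $\tilde\Theta(\mathcal R_s)$.

**Theorem 5 (Convergence of *CappedVote*).** Under Assumptions 1–3, Algorithm 2 is an $(\epsilon,\delta)$-DP $k$-bit protocol, and

$$\mathbb E\|\nabla F(\hat w)\|_1\le\sqrt{\frac{2L\Delta}T}+\tilde O\Big((1+\Gamma)\Big(\alpha+\sqrt{\frac{dT}N}\Big)\Big).$$

**Remark 3 (The optimal error floor).** Let $\alpha>0$, $L,\Delta\ge1/2$, $T=\lceil L\Delta/\alpha^2\rceil$ and $N\ge dT/\alpha^2$. By Theorems 3 and 5, the minimax error of optimization is $\tilde\Theta(\min\{1,\alpha(1+\Gamma)\})$.

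**Remark 4 (Attackers that use the compressor).** If the attackers must run Algorithm 1 on inputs in $\mathcal G_s$, plain averaging has error $O(\alpha+\sigma\sqrt{d/N})$. Restricting attackers in this way, as Jin et al. (2024) do, therefore preserves the floor for small $\alpha$ exactly when $\Gamma=\tilde O(1)$. Equivalently, $b\epsilon\cdot\min\{k,b\epsilon\}=\tilde\Omega(d/s)$.

**Corollary 1 (Any two, but not all three).** Let $d\to\infty$, with

$$s=\epsilon=1,\quad b=\lceil\sqrt d\rceil,\quad N=d^3,\quad K=\lceil Nd^{-1/5}\rceil,\quad\delta=(Nbd)^{-8},\quad k=\lceil C_0\lambda^2\rceil=O(\log^2d).$$

For aggregation, and for optimization with $L=\Delta=1/2$, the minimax errors are as follows.

| DP required | At most $k$ bits | Attackers present | Error |
|---|---|---|---|
| no | yes | yes | $\tilde O(d^{-1/5})$ |
| yes | no | yes | $\tilde O(d^{-1/5})$ |
| yes | yes | no | $\tilde O(d^{-1/5})$ |
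| yes | yes | yes | $\Omega(1)$ |

**Corollary 2 (Other clipping norms).** Let $\|\cdot\|$ be a norm that is invariant under permutations and sign changes of the coordinates. Let $\mathbf 1_s$ have $s$ ones and $d-s$ zeros. If Assumption 3 holds with $s=1$, the minimax error of aggregating vectors from the unit ball of this norm is

$$\tilde\Theta\Big(\max_{1\le s\le d}\frac{s}{\|\mathbf 1_s\|}\,\mathcal R_s\Big).$$

**Remark 5 (The role of the geometry).** For $\ell_p$ clipping with $p\ge2$, the maximum is at $s=d$. There $1/\sqrt{km}\le\max\{1/\sqrt k,1/m\}$, so the product term is invisible in the usual worst-case settings. For every $p<2$ it can dominate. Take $m=d^{1/p-1/2}$, $k\le m$, $\alpha=d^{-1/2}$ and $N=d^3$. The term $s=1$ then exceeds the rate without the product term by a factor of order $\sqrt{m/k}$.

## 6 Limitation

The bounds match only up to logarithmic factors and concern $\epsilon\le1$. For optimization we claim optimality of the floor, and not of the terms involving $T$. The privacy of Algorithm 1 relies on honestly generated public coins. The lower bounds do not cover secure aggregation, shuffling, or computational privacy. We report no experiments.

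The compressor and the average in Theorem 2 run in polynomial time, but the capped vote searches over $2^d$ candidates. A weaker guarantee is available efficiently. Steinhardt et al. (2018) show the following for $\alpha\le1/4$: if $(1-\alpha)N$ of $N$ points have empirical variance at most $\sigma_0^2$ along every $y\in[-1,1]^d$, their mean can be found in polynomial time with $\ell_1$ error $O(\sigma_0\sqrt\alpha)$. For $N\ge d$, Theorem 1, Bernstein's inequality and a union bound over sign vectors give $\sigma_0=O(1+\sigma)$ with probability $1-e^{-d}$. This yields Theorem 4 with $\sqrt\alpha$ in place of $\alpha$. We do not know how to obtain the optimal dependence on $\alpha$ efficiently.

## 7 Conclusion

We have determined the joint cost of example-level privacy, limited communication, and Byzantine workers up to logarithmic factors. For worst-case dense gradients, there is no cost beyond the pairwise ones. For sparse gradients, the privacy and communication budgets multiply, and attackers turn the resulting loss of information into an error floor that no pair of the requirements produces.

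## A Proofs of Theoretical Results

### A.1 Proof of Theorem 1

We start with a standard moment bound on the privacy loss. For distributions $p,q$ on a finite set, put $\mathrm{div}(p,q)=\sum(p-q)\ln(p/q)$.

**Lemma 1.** Let $P=\bigotimes_jp_j$ and $Q=\bigotimes_jq_j$. Suppose that $|\ln(p_j/q_j)|\le\epsilon/(4\lambda)$ everywhere and that $\sum_j\mathrm{div}(p_j,q_j)\le\epsilon^2/(24\lambda)$. Then $P(E)\le e^\epsilon Q(E)+\delta^2$ for every event $E$.

*Proof.* Let $t=4\lambda/\epsilon\ge1$ and $\rho=p_j/q_j$, so that $\max\{1,\rho\}^t\le e$. Taylor's formula and $|\rho-1|\le\max\{1,\rho\}|\ln\rho|$ give

$$\rho^{t+1}\le1+(t+1)(\rho-1)+et^2(\rho-1)\ln\rho .$$

Averaging under $q_j$ gives $\mathbb E_{p_j}\rho^t\le\exp(et^2\,\mathrm{div}(p_j,q_j))$. By Markov's inequality,

$$P\big(\ln(P/Q)>\epsilon\big)\le\exp(-4\lambda+16e\lambda/24)\le\delta^2 .\qquad\square$$

*Proof of Theorem 1.* **Basic properties.** A pair $(U_j,V_j)$ takes $4d+2$ values, so at most $k$ bits are sent. The hypotheses give $\lceil\log_2(4d+2)\rceil\le\lambda$, and hence $k/(2\lambda)\le J\le d$. Substituting into the definition of $\sigma$ proves part 3.

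We also have $h\le400\lambda d/\epsilon^2$, so

$$2d\phi(0)=2dh\delta\le800\lambda e^{-\lambda/2}\le1 .$$

Moreover, $0\le\phi'\le1$ and $0\le(\ln\phi)'\le1/h$. Thus both $\phi(z)+\phi(-z)$ and $\psi(z)=z-\phi(z)+\phi(-z)$ are 1-Lipschitz. It follows that $\sum_a[\phi(x_a)+\phi(-x_a)]\le2$. So $U_j$ is well defined, and $P(U_j=0)\ge1/2$.

The function $\psi$ is odd, satisfies $|\psi(z)|\le|z|$, and lies in $[0,\lambda h]$ for $z\ge\lambda h$. Therefore $\|r\|_1\le1$, $\|r\|_\infty\le\lambda h$ and $\|r\|_2^2\le\lambda h$. Finally, Hoeffding's inequality gives, for every fixed $v$,

$$P\big(\langle\xi_j,v\rangle^2>4\lambda\|v\|_2^2\big)\le2\delta^2. \tag{6}$$

**Accuracy.** We have $\mathbb E[ZU_j]=x-r$ and $\mathbb E[\langle\xi_j,r\rangle\xi_j]=r$. By (6), the clipping is active with probability at most $2\delta^2$. Since $|\langle\xi_j,r\rangle|\le1$, the bias has $\ell_1$ norm at most $2d\delta^2\le\delta$.

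Let $Y=\langle ZU_j+BV_j\xi_j,y\rangle$, so that $|Y|\le Z+B|\langle\xi_j,y\rangle|$. Symmetrization and convexity give

$$\mathbb Ee^{t(Y-\mathbb EY)}\le\mathbb E\cosh(2tY)\le\tfrac12\cosh(4tZ)+\tfrac12\mathbb E\cosh(4tB\langle\xi_j,y\rangle)\le e^{8t^2(Z^2+B^2d)}.$$

Averaging $J$ independent copies proves part 2.

**Privacy.** The means $x,x'$ of neighboring datasets satisfy

$$\|x-x'\|_1\le\frac2b,\qquad\|x-x'\|_\infty\le\frac2{bs},\qquad\|r-r'\|_2^2\le\|x-x'\|_2^2\le\frac4{b^2s}.$$

We bound the absolute log ratios and the contributions to $\mathrm{div}$ in three cases.

- For a nonzero value of $U_j$, the log ratio is at most $2/(bsh)\le\epsilon/(4\lambda)$. These values together contribute at most $2\|x-x'\|_2^2/(Zh)\le2/(b^2sh)\le\epsilon^2/(100\lambda J)$.
- The probability of $U_j=0$ is at least $1/2$ and changes by at most $2/(bZ)$. Its log ratio is at most $4/(bZ)\le\epsilon/(4\lambda)$. It contributes at most $8/(bZ)^2\le\epsilon^2/(100\lambda J)$.
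- Put $\omega_j=|\langle\xi_j,r-r'\rangle|/B$. By (6), except with probability $2J\delta^2$, every $j$ satisfies $\omega_j^2\le16\lambda/(b^2sB^2)\le\epsilon^2/(200\lambda^2J)$. Both values of $V_j$ have probability at least $1/4$. So the log ratio is at most $2\omega_j\le\epsilon/(4\lambda)$, and the contribution is at most $2\omega_j^2\le\epsilon^2/(100\lambda J)$.

Outside the exceptional event, Lemma 1 applies conditionally on the $\xi_j$, because $3/100<1/24$. The total additive term is at most $(2J+1)\delta^2\le3d\delta^2\le\delta/\lambda$. $\square$

### A.2 Proof of Theorem 2

We first describe the hard instances, which also serve for Theorem 3.

**Two families of datasets.** Split $d'=s'D$ of the coordinates into $s'$ blocks of size $D$. For $\theta\in[-\frac12,\frac12]^{d'}$, a random example is

$$X=\frac1{s'}\sum_{j=1}^{s'}y_je_{j,a_j},$$

where the *items* $X_j=(a_j,y_j)\in[D]\times\{\pm1\}$ are independent with laws

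$$p_j(a,y)=\frac{1+y\theta_{ja}}{2D}\ge\frac1{4D}.$$

Divide a worker's $b$ positions into $u=\lceil b/g\rceil$ groups of size at most $g$. Fill each group with copies of one independent example. Call the resulting law of the dataset $P_\theta$. We use the following two choices, where $\kappa$ is the constant for Lemma 2.

| Family | $s'$ | $D$ | $g$ | $\kappa$ |
|---|---|---|---|---|
| I | $s$ | $\lfloor d/s\rfloor$ | $\min\{b,\lfloor1/\epsilon\rfloor\}$ | $28/\Gamma$ |
| II | $d$ | $1$ | $b$ | $\sqrt{32k}$ |

In both families, $X\in\mathcal G_s$ and $d'\ge d/2$. In Family I, put $\epsilon'=g\epsilon$. If $m\le1$, then $u=1$ and $\epsilon'=m$. If $m>1$, then $m\le u\le3m$ and $\epsilon'\le1$.

**Reduction to estimating $\theta$.** Suppose that the honest datasets are independent draws from $P_\theta$. On the $d'$ coordinates, $\mathbb EX=\theta/d'$, and each coordinate has mean absolute value $1/d'$ and second moment $1/(s'^2D)$. Each group has weight at most $2/(Mu)$ in $\bar x$. Hence

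$$\mathbb E\|\bar x-\theta/d'\|_1\le\sqrt{2D/(Mu)}\le\zeta:=2\sqrt{D/(Nu)} .$$

The same bound holds for the deviation of the empirical mean of the absolute values from $1/d'$.

On these coordinates, set $\hat\theta=d'\hat x$ for aggregation and $\hat\theta=\tanh\hat w$ for optimization of (1). For either task, the triangle inequality gives

$$\text{error}\ \ge\ \frac{\mathbb E\|\hat\theta-\theta\|_1}{2d'}-\zeta. \tag{7}$$

**Weights.** We use the standard product structure of transcripts (Bar-Yossef et al., 2004). For fixed public coins, a protocol is a finite binary tree whose internal nodes are owned by workers. The *weight* $W_i(\tau)\in[0,1]$ of worker $i$ at a node $\tau$ is the probability that it sends its bits of $\tau$ when the others send theirs.

The weight equals 1 at the root. It splits additively at nodes owned by $i$ and is unchanged at other nodes. Independent workers reach $\tau$ with probability $\prod_iW_i(\tau)$. Let $W_i^\theta$ be the weight when worker $i$ draws its dataset from $P_\theta$ and follows the protocol. Expectations below include the public coins.

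The next lemma is the source of the product term. The bit budget bounds a Kullback–Leibler divergence, and privacy converts that bound into one on $\chi^2$ divergence.

**Lemma 2.** Suppose that all workers follow an $(\epsilon,\delta)$-DP $k$-bit protocol on independent datasets, and that worker $i$'s dataset has law $P_\theta$. Then $G_i=\nabla_\theta\ln W_i^\theta(\Pi)$ satisfies $\|G_i\|_2\le2bd$ and

$$P(\|G_i\|_2>\kappa)\le25bd\delta/\epsilon .$$

*Proof.* The vector $G_i$ is the posterior mean, given $\Pi$, of the sum of the scores $\nabla_\theta\ln p_j$ of the worker's $us'$ items. Each score has norm at most 2, which proves the first claim.

Let $\rho_{vj}$ be the posterior density of item $j$ of group $v$ with respect to $p_j$. Put $\chi^2_{vj}=\mathbb E_{p_j}(\rho_{vj}-1)^2$. Then

$$(G_i)_{ja}=\frac1{2D}\sum_{v=1}^u\sum_{y=\pm1}y\,\big(\rho_{vj}(a,y)-1\big).$$

By Cauchy–Schwarz and $p_j\ge1/(4D)$,

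$$\|G_i\|_2^2\le\frac{2u}D\sum_{v,j}\chi^2_{vj}. \tag{8}$$

*Communication.* If worker $i$ sent fair coins instead, all its weights would be at least $2^{-k}$. Therefore $\sum_{\text{leaves }\tau}\prod_{i'\ne i}W_{i'}(\tau)\le2^k$, which gives $\mathbb E[1/W_i^\theta(\Pi)]\le2^k$. So, except with probability $\delta$,

$$\ln\big(1/W_i^\theta(\Pi)\big)\le k+\lambda\le2k .$$

The joint posterior density of the items is at most $1/W_i^\theta(\Pi)$, because the weight given any dataset is at most 1. Its divergence from the prior is then at most $2k$. The prior is a product measure, so the divergences of the marginals also sum to at most $2k$. Now $\rho\ln\rho-\rho+1\ge(\rho-1)^2/8$ on $[0,4]$. Consequently,

$$\text{if all }\rho_{vj}\le4,\quad\text{then}\quad\sum_{v,j}\chi^2_{vj}\le16k. \tag{9}$$

In Family II we have $p_j\ge1/4$, so the hypothesis of (9) always holds. Then (8) gives $\|G_i\|_2^2\le32k$, as required.

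*Privacy.* Consider Family I. Let $\rho_v$ be the posterior density of the whole example of group $v$. Equivalently, $\rho_v(X)$ is the density of the law of $\Pi$ given that this example equals $X$, with respect to the law of $\Pi$.

Changing the group is $(\epsilon',3g\delta)$-DP by group privacy. Thus, for every $X$,

$$\mathbb E_\Pi\big(\rho_v(X)-e^{\epsilon'}\big)_+\le3g\delta,\qquad\mathbb E_\Pi\big(e^{-\epsilon'}-\rho_v(X)\big)_+\le3g\delta .$$

Write $\rho_v=\bar\rho_v+o_v$, where $\bar\rho_v$ is the projection of $\rho_v$ onto $[e^{-\epsilon'},e^{\epsilon'}]$. With $X$ drawn from the prior, $\mathbb E_\Pi\mathbb E_X|o_v|\le6g\delta$. By Markov's inequality and a union bound, except with probability $24bd\delta/\epsilon$, all groups satisfy $\mathbb E_X|o_v|\le\epsilon'/(4d)$.

On this event,

$$\big|\mathbb E_X[o_v\mid X_j]\big|\le4D\,\mathbb E_X|o_v|\le\epsilon'/s .$$

Hence $\rho_{vj}=\mathbb E_X[\rho_v\mid X_j]\le e+1<4$, and (9) applies.

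Since the items are independent under the prior, we also have

$$\sum_j\mathrm{Var}\big(\mathbb E_X[\bar\rho_v\mid X_j]\big)\le\mathrm{Var}(\bar\rho_v)\le\sinh^2\epsilon'.$$

It follows that $\sum_j\chi^2_{vj}\le2\sinh^2\epsilon'+2\epsilon'^2\le5\epsilon'^2$. Combining this with (8) and (9),

$$\|G_i\|_2^2\le\frac{2u}D\min\{16k,\,5u\epsilon'^2\}\le\frac{96\,m\min\{k,m\}}D\le\frac{768}{\Gamma^2}\le\kappa^2 .\qquad\square$$

*Proof of Theorem 2.* **Lower bound.** We use the van Trees inequality (Gill & Levit, 1995) in the following form. Let $\theta$ have density $\prod_a\gamma^{-1}\cos^2(\pi\theta_a/(2\gamma))$ on $[-\gamma,\gamma]^{d'}$. If the Fisher information matrix always has trace at most $I$, then every estimator satisfies

$$\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac{d'^2}{I+\pi^2d'/\gamma^2}.$$

Its regularity conditions hold here, because the likelihoods are polynomials in $\theta$ with a common support.

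Draw all datasets from $P_\theta$, in either family. The score of $\Pi$ is $\sum_iG_i$, and its summands are orthogonal. To see this, differentiate the identity $\sum_{\text{leaves }\tau}\prod_iW_i^{\theta_i}(\tau)=1$ in the parameters of two different workers.

Lemma 2, Assumption 3 and $\kappa^2\ge\epsilon^2/d$ give $\mathbb E\|G_i\|_2^2\le2\kappa^2$. So we may take $I=2N\kappa^2$. Choose

$$\gamma=\min\Big\{\frac12,\ \frac1\kappa\sqrt{\frac{d'}N}\Big\}.$$

Then $\mathbb E\|\hat\theta-\theta\|_2^2\ge d'\gamma^2/12$. Apply this to the projection of $\hat\theta$ onto the cube, whose coordinate errors are at most $2\gamma$. We obtain $\mathbb E\|\hat\theta-\theta\|_1\ge d'\gamma/24$.

It remains to compare $\zeta$ with $\gamma$. In both families, $\kappa^2\le784uk/D$. Assumption 3 gives $\zeta^2\le4/C_0$ and

$$\zeta^2\kappa^2N/d'\le3136k/d'\le6272/C_0 .$$

For large $C_0$, this implies $\zeta\le\gamma/96$. By (7),

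$$\text{worst-case error}\ \ge\ \gamma/96\ \ge\ \zeta. \tag{10}$$

Families I and II thus give $\Omega(\min\{1,\Gamma\sqrt{d/N}\})$ and $\Omega(\min\{1,\sqrt{d/(Nk)}\})$, respectively.

**Upper bound.** Theorem 1 gives $\mathrm{Var}\langle\tilde x,y\rangle\le\sigma^2$. Averaging over $y\in\{\pm1\}^d$ yields $\mathbb E\|\tilde x-\mathbb E\tilde x\|_2^2\le\sigma^2$. The mean of $N$ independent reports therefore has mean squared error at most $\sigma^2/N+\delta^2$, which is (5). $\square$

### A.3 Proof of Theorem 3

Use Family I, and let $\nu$ be the uniform law on $[-\gamma,\gamma]^{d'}$, where $\gamma\le1/2$ is chosen below. In the *reference run*, every worker draws its own independent parameter from $\nu$, draws a dataset accordingly, and follows the protocol. Its weight is $\bar W_i=\mathbb E_{\theta\sim\nu}W_i^\theta$. Let $\bar P$ be the law of this run, and put $\Lambda_i=W_i^\theta/\bar W_i$.

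We need two lemmas. The first says that attackers can hide a common parameter if the reference run reveals little about each individual parameter.

**Lemma 3.** Fix $\theta$ and $0<\beta\le1/2$. Mark each worker independently with probability $\beta$. Let the unmarked workers follow the protocol on datasets from $P_\theta$. The marked workers have a strategy such that, for every function $\Psi$ of the view with values in $[0,1]$,

$$\mathbb E\Psi\le\mathbb E_{\bar P}\Psi+\frac3\beta\sum_{i=1}^N\mathbb E_{\bar P}\big(\Lambda_i(\Pi)-1-\beta/2\big)_+ .$$

*Proof.* Call a node *$i$-bad* if $(1-\beta)W_i^\theta>\bar W_i$ at that node or at an ancestor. Let $\tilde W_i$ equal $0$ on $i$-bad nodes and $W_i^\theta$ elsewhere. Define

$$Q_i=\frac{\bar W_i-(1-\beta)\tilde W_i}{\beta}\ge0 .$$

Then $Q_i=1$ at the root. At a node $\tau$ owned by $i$, we have $Q_i(\tau0)+Q_i(\tau1)\ge Q_i(\tau)$. At other nodes, $Q_i$ is unchanged.

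A marked worker at $\tau$ sends the bit $z$ with probability proportional to $Q_i(\tau z)$, and sends anything if both values vanish. By induction, its weight $Q_i'$ is at most $Q_i$.

Say that the run *fails* when it reaches a node that is $i$-bad for an unmarked worker $i$. The probability of reaching $\tau$ without failure is

$$\prod_i\big[(1-\beta)\tilde W_i(\tau)+\beta Q_i'(\tau)\big]\le\prod_i\bar W_i(\tau)=\bar P(\tau).$$

Thus $\mathbb E\Psi\le\mathbb E_{\bar P}\Psi+P(\text{failure})$.

A first failure occurs at a minimal $i$-bad node $\tau$ for some unmarked $i$. Applying the same bound to the other workers, this event has probability at most $\bar P(\tau)\Lambda_i(\tau)$. At such a node $\Lambda_i>1+\beta$, and so

$$\Lambda_i\le\frac3\beta\big(\Lambda_i-1-\beta/2\big).$$

Under $\bar P$, the ratio $\Lambda_i$ is a martingale along the tree. No minimal $i$-bad node is an ancestor of another. By Jensen's inequality, the sum over these nodes is therefore at most $\frac3\beta\mathbb E_{\bar P}(\Lambda_i(\Pi)-1-\beta/2)_+$. Summing over $i$ proves the claim. $\square$

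The strategy uses only information that the marked worker would have received in an honest run. The second lemma turns a gradient bound into concentration of the ratio.

**Lemma 4.** Let $\Lambda>0$ be a smooth function on $[-\gamma,\gamma]^{d'}$ with $\mathbb E_\nu\Lambda=1$. Put $\omega=\gamma\,\mathbb E_\nu(\|\nabla\Lambda\|_2-\kappa\Lambda)_+$. If $q\ge1$ is an integer, $0<\beta\le1$ and $\gamma\kappa\sqrt q\le\beta/100$, then

$$\mathbb E_\nu(\Lambda-1-\beta/2)_+\le2^{-q}+100\cdot2^q\omega/\beta .$$

*Proof.* Let $\Phi$ be the standard normal distribution function and $\mathcal I=\Phi'\circ\Phi^{-1}$. Gaussian isoperimetry and the coarea formula (see Ledoux, 2001) give

$$\mathbb E\|\nabla f\|_2\ge\int_0^\infty\mathcal I\big(P(f>t)\big)\,dt$$

for every Lipschitz function $f\ge0$ of a standard Gaussian vector.

For $p\le1/2$, we have $\mathcal I(p)\ge\frac p2\sqrt{\log_2(1/p)}$. Indeed, write $p=1-\Phi(z)$ with $z\ge0$. The hazard rate $A=\mathcal I(p)/p$ increases with $z$ and is at least $\max\{z,0.79\}$. Hence $\ln(1/p)\le\ln2+zA\le2.2A^2$.

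The measure $\nu$ is the image of the Gaussian measure under the coordinatewise map $z\mapsto\gamma(2\Phi(z)-1)$, which is $\gamma$-Lipschitz. So, for Lipschitz $f\ge0$ and $j\ge1$,

$$\nu(f>0)\le2^{-j}\quad\Longrightarrow\quad\mathbb E_\nu f\le\frac{2\gamma}{\sqrt j}\,\mathbb E_\nu\|\nabla f\|_2. \tag{11}$$

The quantity to be bounded is at most 1, so we may assume $2^q\omega\le\beta/100$. Define

$$t_j=\min\{t:\nu(\Lambda>t)\le2^{-j}\},\qquad E_j=\mathbb E_\nu(\Lambda-t_j)_+ .$$

Applying (11) to $(t_1-\Lambda)_+$ gives $t_1\le1+2(\gamma\kappa+\omega)$. Applying it to $(\Lambda-t_j)_+$ gives

$$E_j\le\frac2{\sqrt j}\big(\gamma\kappa(E_j+t_j2^{-j})+\omega\big),\qquad\text{and hence}\qquad E_j\le\frac4{\sqrt j}\big(\gamma\kappa t_j2^{-j}+\omega\big).$$

On the other hand, $E_j\ge(t_{j+1}-t_j)2^{-j-1}$. Therefore

$$t_{j+1}-t_j\le\frac8{\sqrt j}\big(\gamma\kappa t_j+2^j\omega\big).$$

By induction, every $j\le q$ satisfies

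$$t_j\le1+34\gamma\kappa\sqrt q+9\cdot2^q\omega\le1+\beta/2\le2 .$$

Consequently, $\mathbb E_\nu(\Lambda-1-\beta/2)_+\le E_q\le2^{-q}$. $\square$

*Proof of Theorem 3.* Attackers may follow the protocol on simulated data, so (10) remains valid. For $K\ge1$, we must prove the two terms involving $\alpha$.

**The term $\alpha$.** Let $v=\mathbf 1_s/s$. Give the first $K$ workers copies of $-v$ and the others copies of $v$, and let everyone follow the protocol. The view has the same law whether the attackers are the first $K$ or the last $K$ workers. The two values of $\bar x$ differ by $2K/M$ in $\ell_1$. The two gradients $\nabla F(w)$ differ by $K/M$ at every $w$. In one of the two cases, the error is at least $\alpha/2$.

**The term $\alpha\Gamma/\sqrt{\ln N}$.** Set

$$\beta=\frac\alpha{100},\qquad q=\lceil3\log_2N\rceil,\qquad\gamma=\min\Big\{\frac12,\frac{\beta}{100\kappa\sqrt q}\Big\}=\Omega\Big(\min\Big\{1,\frac{\alpha\Gamma}{\sqrt{\ln N}}\Big\}\Big).$$

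Apply Lemma 4 to $\theta\mapsto\Lambda_i(\Pi)$, whose gradient is $\Lambda_iG_i$. Weighting $\nu\otimes\bar P$ by $\Lambda_i$ gives a run in which worker $i$ uses $\theta$ and the others use independent parameters. Lemma 2 applies to that run, so

$$\mathbb E_{\bar P}\,\omega\le\gamma\cdot2bd\cdot25bd\delta/\epsilon\le25b^2d^2\delta/\epsilon .$$

Since $\beta\ge1/(100N)$, the last term in Lemma 3, averaged over $\theta\sim\nu$, is

$$O\big(1/N+N^6b^2d^2\delta/\epsilon\big)=O(1/N).$$

Now take

$$\Psi=1-\frac1{\gamma d'}\sum_a\min\{|\hat\theta_a-\theta_a|,\gamma\}.$$

Under $\nu\otimes\bar P$, the estimate is independent of $\theta$. Each minimum then has mean at least $\gamma/2$, so $\Psi$ has mean at most $1/2$.

The attack is as follows. Draw $\theta\sim\nu$ and the marks. By Markov's inequality, more than $K$ workers are marked with probability at most $1/100$, and in that case we choose any $K$ attackers. Otherwise, the attackers are the marked workers, padded to $K$ with workers that follow the protocol on simulated data. The honest datasets are drawn from $P_\theta$.

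Lemma 3 gives $\mathbb E\Psi\le1/2+1/100+O(1/N)\le3/4$. Hence $\mathbb E\|\hat\theta-\theta\|_1\ge d'\gamma/4$. By (7), the worst-case error is at least $\gamma/8-\zeta$. By (10), it is also at least $\zeta$. It is therefore at least $\gamma/16$. $\square$

### A.4 Proofs of Theorems 4 and 5

**Lemma 5.** Let $\tilde x$ be an honest report of $x$, and let $y\in\{\pm1\}^d$. The variable $Y^c=\mathrm{clip}_H\langle\tilde x,y\rangle$ satisfies

$$|\mathbb EY^c-\langle x,y\rangle|\le(1+\sigma)\delta,\qquad\mathbb Ee^{t(Y^c-\mathbb EY^c)}\le e^{t^2\sigma^2}.$$

*Proof.* Let $Y=\langle\tilde x,y\rangle$. Theorem 1 gives $|\mathbb EY-\langle x,y\rangle|\le\delta$, and so $|\mathbb EY|\le2$. Thus

$$\mathbb E|Y-Y^c|\le\int_{2\sqrt\lambda\sigma}^\infty2e^{-z^2/(2\sigma^2)}\,dz\le\sigma\delta .$$

Let $Y'$ be an independent copy of $Y$. Since clipping is 1-Lipschitz, symmetrization bounds the moment generating function by $\mathbb E\cosh(t(Y-Y'))\le e^{t^2\sigma^2}$. $\square$

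*Proof of Theorem 4.* The privacy and bit budgets follow from Theorem 1.

The attackers contribute at most $\alpha H$ in absolute value to any score. The honest contribution has mean within $(1+\sigma)\delta$ of $(1-\alpha)\langle\bar x,y\rangle$. Lemma 5 and the sub-Gaussian maximal inequality over the $2^d$ candidates give

$$\mathbb E\max_y|S(y)-\langle\bar x,y\rangle|\le\alpha(H+1)+3\sigma\sqrt{d/N}+(1+\sigma)\delta .$$

The last term is $O(\sigma\sqrt{d/N})$, because $\sigma\sqrt d\ge1$ and $\delta\le N^{-1/2}$.

Since $\bar x$ is feasible in (4), the error $\|\hat x-\bar x\|_1=\max_y\langle\hat x-\bar x,y\rangle$ is at most twice the maximum above. It is also at most 2. Part 3 of Theorem 1 finishes the proof. $\square$

*Proof of Theorem 5.* Each worker reports at most $\lambda$ times. Each report uses fresh coins, takes at most $k/\lambda$ bits, and is $(\epsilon/\lambda,\delta/\lambda)$-DP. Adaptive composition gives the stated budgets.

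There are at most $N$ draws, so a given worker is drawn at least $j$ times with probability at most $1/j!$. The algorithm therefore stops early with probability at most $N\delta^2\le\delta$. Since $\|\nabla F\|_1\le1$, we may analyze it without the stopping rule at an additive cost of $\delta$.

Let $S_t$ be the score in round $t$, and put

$$E_t=\max_y\big|S_t(y)-\langle\nabla F(w^{(t)}),y\rangle\big|.$$

Condition on the past. The expected fraction of draws that are attackers is $\alpha$. If their scores are replaced by zero, $S_t(y)$ becomes an average of $n$ independent variables in $[-H,H]$. By Lemma 5, its mean is within $(1+\sigma)\delta$ of $(1-\alpha)\langle\nabla F(w^{(t)}),y\rangle$. Hoeffding's lemma and the maximal inequality give

$$\mathbb EE_t\le\alpha(H+1)+O\big(H\sqrt{d/n}\big)+(1+\sigma)\delta=\tilde O\Big((1+\Gamma)\big(\alpha+\sqrt{dT/N}\big)\Big).$$

The winning candidate satisfies $\langle\nabla F(w^{(t)}),y^{(t)}\rangle\ge\|\nabla F(w^{(t)})\|_1-2E_t$. By Assumption 2,

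$$F(w^{(t+1)})\le F(w^{(t)})-\eta\|\nabla F(w^{(t)})\|_1+2\eta E_t+L\eta^2/2 .$$

Summing over $t$, taking expectations and dividing by $\eta T$ proves the bound. $\square$

### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* Assumption 3 holds for large $d$, and $\Gamma=\tilde\Theta(d^{1/4})$. Thus $\alpha\Gamma/\sqrt{\ln N}\to\infty$, and Theorem 3 gives the last row.

For the other rows, use Theorems 4 and 5 with $T=\lceil d^{2/5}\rceil$.

- Without attackers, set $\alpha=0$.
- Without the bit limit, use $k=b$, which gives $\Gamma\le2$.
- Without privacy, let a worker send $\mathrm{sign}(x_a)e_a$ with probability $|x_a|$, and $0$ otherwise. This takes $\lceil\log_2(2d+1)\rceil$ bits and satisfies part 2 of Theorem 1 with $\sigma=1$. The accuracy arguments of Section A.4 then apply with $H=O(\sqrt\lambda)$. $\square$

*Proof of Corollary 2.* Put $c_s=s/\|\mathbf 1_s\|$. The extreme points of $c_s\mathcal G_s$ have norm 1, so this set lies in the unit ball. Theorem 3 gives the lower bound for each $s$.

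For the upper bound, let $\|x\|\le1$. The norm is monotone in the magnitudes of the coordinates, so the $j$-th largest magnitude in $x$ is at most $1/\|\mathbf 1_j\|$. For $s=1,2,4,\dots$, the coordinates of ranks $s,\dots,2s-1$ therefore form a vector in $c_s\mathcal G_s$.

Decompose each example in this way into at most $1+\log_2d\le\lambda$ pieces. Aggregate each piece as in Theorem 4, with budgets $(\epsilon/\lambda,k/\lambda)$, and add the estimates. The combined protocol is $(\epsilon,\delta)$-DP and uses at most $k$ bits per worker. Its error is $\tilde O(\max_sc_s\mathcal R_s)$. $\square$
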